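# A short proof of the best $M$-term error bound for correlation functions of Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract** The $d$-point correlation of a Gaussian random field with continuous covariance on the closure of a bounded domain can be expanded in products of Karhunen-Loève eigenfunctions. Kressner, Kumar, Nobile and Tobler proved that, if the eigenvalues are $p$-summable for some $0<p<1$, then keeping the $M$ largest terms gives an $L^2$ error of order $M^{1/2-1/p}$, with an explicit constant. We prove their bound, with the same constant, in a few lines and without any enumeration. Because mixed moments of independent standard normal variables are nonnegative integers, the sum of the $p$-th powers of the coefficients is bounded by the $d$-th moment of a single normal variable. As a complement, we find the smallest constant for which the bound holds uniformly in the field and in $M$.

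**Keywords:** Gaussian random fields, $d$-point correlations, best $M$-term approximation, Karhunen-Loève expansion.

## 1 Introduction

The subject of this note is the sparse approximation of the $d$-point correlation of a Gaussian random field on a bounded domain $D\subset\mathbb R^n$. Such correlations are the data in moment equations for PDEs with random forcing terms or coefficients [1, 5]. They are functions on $D^d$, so storing them directly becomes impractical as $d$ grows.

The main theorem of Kressner, Kumar, Nobile and Tobler [5, Theorem 2.3] shows that $p$-summability of the Karhunen-Loève (KL) eigenvalues gives a best $M$-term rate independent of $d$. Their proof is the only one we know of. Most of its work goes into a summability estimate for the coefficients [5, Lemma 2.2]. The multi-indices are grouped into permutation classes, which are parametrized by multiplicity sequences and counted. The resulting powers of factorials are rewritten in terms of double factorials, a factor of size at most one is dropped, and what remains is summed by the multinomial theorem.

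Our proof needs no grouping, counting or factorial identities. We use the inequality $g^p\le g$, valid for nonnegative integers $g$ and $0<p\le1$, directly on the mixed moment in each coefficient. This amounts to dropping the same factor as in [5]. The gain comes from leaving the moments unevaluated: by linearity of expectation, the resulting sum is a moment of the scalar normal variable $\sum_\ell\lambda_\ell^{p/2}Y_\ell$, where $\lambda_\ell$ and $Y_\ell$ are the eigenvalues and random variables of the KL expansion.

Termwise comparison with the expanded moment of a Gaussian sum is a classical device. It is the usual way to obtain the sharp constant in Khintchine's inequality for even exponents; see [4] for that inequality. The passage from summability to an error bound is the standard argument known as Stechkin's lemma [3, Section 7.4], which is also used in [5]. We write it out in full.

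Section 2 fixes the notation and proves the theorem. Section 3, which is not needed for that proof, determines the best constant.

## 2 Series representation and truncation of $d$-point correlations

As in [5], let $D\subset\mathbb R^n$ be an open bounded domain, and let $f:\overline D\times\Omega\to\mathbb R$ be a Gaussian random field whose covariance is continuous on $\overline D\times\overline D$. The Karhunen-Loève theorem [6] states that

$$f(x,\omega)-\mathbb E[f](x)=\sum_{\ell=1}^\infty\sqrt{\lambda_\ell}\,Y_\ell(\omega)\,\Phi_\ell(x),\tag{1}$$

with convergence in $L^2(\Omega)$, uniformly in $x$. Here the $\lambda_\ell\ge0$ are the eigenvalues of the covariance operator, the eigenfunctions $\Phi_\ell$ are orthonormal in $L^2(D)$, and the $Y_\ell$ are independent standard normal variables.

We write $\gamma_m=\mathbb E[Y_1^m]$. Thus $\gamma_m=0$ for odd $m$, and

$$\gamma_m=1\cdot3\cdots(m-1)=\frac{m!}{2^{m/2}(m/2)!}\qquad\text{for even }m\ge2.$$

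### 2.1 Expansion in products of eigenfunctions

Let $d\ge2$ be even. The $d$-point correlation of $f$ is

$$\mu_f^d(x_1,\dots,x_d)=\mathbb E\Big[\prod_{\eta=1}^d\big(f(x_\eta,\cdot)-\mathbb E[f](x_\eta)\big)\Big].$$

Substituting (1) gives

$$\mu_f^d=\sum_{\mathbf i\in\mathbb N^d}\mathcal C_{\mathbf i}\,\Phi_{i_1}\otimes\cdots\otimes\Phi_{i_d},\qquad \mathcal C_{\mathbf i}=(\lambda_{i_1}\cdots\lambda_{i_d})^{1/2}\,\mathbb E[Y_{i_1}\cdots Y_{i_d}].\tag{2}$$

To justify the substitution, note that the remainders in (1) are centered Gaussian, so (1) also converges in $L^d(\Omega)$, uniformly in $x$. By Hölder's inequality, the partial sums of (2) over $\{1,\dots,N\}^d$ converge to $\mu_f^d$ uniformly, and hence in $L^2(D^d)$.

For a finite set $I\subset\mathbb N^d$, let $\mu_{f,I}^d$ be the sum in (2) restricted to $\mathbf i\in I$. Orthonormality gives

$$\|\mu_f^d-\mu_{f,I}^d\|_{L^2(D^d)}^2=\sum_{\mathbf i\notin I}\mathcal C_{\mathbf i}^2.\tag{3}$$

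### 2.2 Summability and error estimate

We first bound the coefficients.

**Lemma 2.1.** *Let $d\ge2$ be even, let $0<p\le1$, and suppose that $\sum_\ell\lambda_\ell^p<\infty$. Then all $\mathcal C_{\mathbf i}$ are nonnegative, and*

$$\sum_{\mathbf i\in\mathbb N^d}\mathcal C_{\mathbf i}^p\le S:=\gamma_d\Big(\sum_{\ell=1}^\infty\lambda_\ell^p\Big)^{d/2}.$$

*Proof.* By independence, $g=\mathbb E[Y_{i_1}\cdots Y_{i_d}]$ is a product of moments $\gamma_m$. It is therefore a nonnegative integer, so $\mathcal C_{\mathbf i}\ge0$ and $g^p\le g$. Hence, for every $N$,

$$\sum_{\mathbf i\in\{1,\dots,N\}^d}\mathcal C_{\mathbf i}^p\;\le\sum_{\mathbf i\in\{1,\dots,N\}^d}\mathbb E\Big[\prod_{\eta=1}^d\lambda_{i_\eta}^{p/2}Y_{i_\eta}\Big]=\mathbb E\Big[\Big(\sum_{\ell=1}^N\lambda_\ell^{p/2}Y_\ell\Big)^d\Big]=\gamma_d\Big(\sum_{\ell=1}^N\lambda_\ell^p\Big)^{d/2}.$$

The last equality holds because $\sum_{\ell\le N}\lambda_\ell^{p/2}Y_\ell$ is a centered normal variable with variance $\sum_{\ell\le N}\lambda_\ell^p$. Now let $N\to\infty$. □

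Call a finite set $I\subset\mathbb N^d$ *optimal* if $\mathcal C_{\mathbf i}\ge\mathcal C_{\mathbf j}$ whenever $\mathbf i\in I$ and $\mathbf j\notin I$. The indices of the $M$ largest coefficients form such a set, however ties are broken. We can now prove the theorem of [5].

**Theorem 2.2.** *Let $d\ge2$ be even, let $0<p\le1$, and suppose that $\sum_\ell\lambda_\ell^p<\infty$. Then, for every $M\ge1$ and every optimal set $I$ with at least $M$ elements,*

$$\|\mu_f^d-\mu_{f,I}^d\|_{L^2(D^d)}\le M^{\frac12-\frac1p}\Bigg[\gamma_d\Big(\sum_{\ell=1}^\infty\lambda_\ell^p\Big)^{\frac d2}\Bigg]^{\frac1p}.\tag{4}$$

*Proof.* Put $t=\min_{\mathbf i\in I}\mathcal C_{\mathbf i}$. Lemma 2.1 gives $Mt^p\le S$. Every coefficient outside $I$ is at most $t$, so

$$\sum_{\mathbf i\notin I}\mathcal C_{\mathbf i}^2\le t^{2-p}\sum_{\mathbf i\notin I}\mathcal C_{\mathbf i}^p\le\Big(\frac SM\Big)^{\frac2p-1}S=M^{1-\frac2p}S^{\frac2p}.\tag{5}$$

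By (3), this is the square of (4). □

**Remark 2.3** (The formulation in [5])**.** The approximation $\mu^d_{f,\Lambda_M^{\mathsf{opt}}}$ in [5] keeps the permutation classes of multi-indices that contain the $M$ largest coefficients, counted with multiplicity. Since $\mathcal C_{\mathbf i}$ is constant on each class, the union of these classes is an optimal set with at least $M$ elements. Theorem 2.2 therefore contains [5, Theorem 2.3], with the same constant, whether or not the cut at $M$ falls inside a class.

## 3 The best constant

The factor $\gamma_d^{1/p}$ in (4) grows rapidly with $d$, and one may ask whether the inequality $g^p\le g$ is to blame. It is not: uniformly in $f$ and $M$, the bound can be improved only by a factor depending on $p$. The improvement comes from the known refinement of Stechkin's lemma [3, Section 7.4]. As for general sequences [2], the lower bound comes from having many coefficients of equal size.

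**Proposition 3.1.** *Fix $D$, an even $d\ge2$ and $0<p\le1$. Theorem 2.2 remains true when the right-hand side of* (4) *is multiplied by*

$$c_p=\Big(\frac p2\Big)^{\frac12}\Big(1-\frac p2\Big)^{\frac1p-\frac12}.$$

*It fails for every smaller factor that is independent of $f$ and $M$.*

*Proof.* We may assume $S>0$. Write $\sum_{\mathbf i\in I}\mathcal C_{\mathbf i}^p=\theta S$. By Lemma 2.1, we have $\theta\in[0,1]$ and $\sum_{\mathbf i\notin I}\mathcal C_{\mathbf i}^p\le(1-\theta)S$. Also $Mt^p\le\theta S$. Using these two bounds in (5) multiplies its right-hand side by

$$h(\theta)=\theta^{\frac2p-1}(1-\theta).$$

The maximum of $h$ on $[0,1]$ is attained at $\theta_*=1-p/2$ and equals $c_p^2$. This proves the first claim.

For the second claim, let $k=d/2$ and $N\ge d$. Take $f=\sum_{\ell=1}^NY_\ell\Phi_\ell$, where $\Phi_1,\dots,\Phi_N$ are polynomials that are orthonormal in $L^2(D)$. The first $N$ eigenvalues equal one and the others vanish, so $S=\gamma_dN^k$.

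We have $\mathcal C_{\mathbf i}=1$ whenever $\mathbf i\in\{1,\dots,N\}^d$ consists of $k$ distinct values, each occurring twice. The number of such multi-indices is

$$K=\binom Nk\frac{d!}{2^k}=\gamma_d\,N(N-1)\cdots(N-k+1),$$

so $K/S\to1$ as $N\to\infty$. Let $I$ be an optimal set with exactly $M=\lfloor\theta_*S\rfloor$ elements. At least $K-M$ coefficients equal to one lie outside $I$. By (3),

$$\frac{\|\mu_f^d-\mu_{f,I}^d\|_{L^2(D^d)}^2}{M^{1-2/p}S^{2/p}}\ge\Big(\frac MS\Big)^{\frac2p-1}\,\frac{K-M}{S}\;\longrightarrow\;h(\theta_*)=c_p^2\qquad(N\to\infty).$$

Hence no factor smaller than $c_p$ is admissible. □

## 4 Conclusions

For Gaussian fields with $p$-summable KL eigenvalues, $0<p\le1$, the best $M$-term bound of [5] rests on two facts: standard normal moments are nonnegative integers, and a sum of independent normal variables is normal. The constant obtained in this way has the best possible dependence on $d$ among constants uniform in the field and in $M$. This sharpness concerns the selection of terms from the expansion (2). It leaves room for faster convergence for a fixed field, and for better approximation in other formats, such as the Tensor Train format used in [5].
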